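# The Limiting Allocation of the Bellman-Optimal Policy in Ranking and Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** For Bayesian ranking and selection with three or more independent normal alternatives, we determine how the exact solution of the Bellman equation spends a large budget after a negligible initial stage. With a common variance, it gives essentially the whole first half of the budget to the best alternative. Its sampling ratios therefore never converge to the large-deviations ratios that are usually called asymptotically optimal. When the noise is large relative to the gaps between the means, we identify the entire limiting trajectory. The best alternative then receives exactly half of the budget, and under an explicit condition the others share the rest in inverse proportion to their gaps. The results hold both for the probability of correct selection and for the expected opportunity cost.

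**Index Terms:** ranking and selection, stochastic control, Bellman equation, sampling ratios, large deviations.

## I. Introduction

This paper concerns the problem of spending $T$ simulation replications on $k$ alternatives in order to select the one with the largest mean, known as fixed-budget ranking and selection (R&S). Performance is measured by the probability of correct selection (PCS) or the expected opportunity cost (EOC).

Two notions of an optimal allocation are in use. The first is static. It consists of the optimal computing budget allocation (OCBA) of Chen et al. [2000] and its large-deviations refinement by Glynn and Juneja [2004]. Suppose alternative 1 is best, $D_2<\dots<D_k$ are the gaps to the other means, and the variances are equal. The Glynn–Juneja ratios $r^*$ then solve

$$
\frac{D_j^2}{1/r_1^*+1/r_j^*}\ \text{ is the same for all } j\ge2,\qquad (r_1^*)^2=\sum_{j\ge2}(r_j^*)^2. \tag{1}
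$$

The second notion is dynamic. Peng, Chong, Chen and Fu [2018] treat R&S as a Bayesian stochastic control problem, whose optimal policy solves a Bellman equation. They argue that this policy samples every alternative infinitely often. They then approximate it, and support the approximation by a theorem on convergence of its sampling ratios to $r^*$. The static ratios serve as the benchmark for many other sequential procedures [Ryzhov, 2016; Chen and Ryzhov, 2019, 2023; Russo, 2020]. This leaves open which ratios the optimal policy itself uses.

Little is known about that policy. Frazier et al. [2008] solve the EOC problem for two alternatives. Komiyama et al. [2024] find the order of the optimal Bayes risk for Bernoulli alternatives. That risk is governed by nearly tied means and does not determine the allocation at fixed means. Wu and Zhou [2018], Goldberger [2026] and Li and Wan [2026] show limitations of the static benchmark in terms of frequentist error exponents.

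The closest work is Komiyama [2022], who shows that on one three-alternative instance the Bayes-optimal policy abandons the best alternative with polynomially small probability. We borrow his device of comparing an action with discarding a replication. To our knowledge, the typical allocation of the optimal policy has not been determined for any $k\ge3$.

We assume distinct means and an initial stage of $n_0$ replications per alternative, where $n_0$ need only grow faster than $\log T$. For every $k\ge3$ and both rewards, we prove the following.

- **First phase (Theorem 1).** With a common variance, all but $O(T^{3/4})$ of the first $(1/2-\varepsilon)T$ replications go to the best alternative. Since (1) forces $r_1^*<1/2$, the optimal policy misses $r^*$ on every instance. An analogous first phase occurs for unequal variances.
- **Complete limit (Theorem 2).** If the common variance is also large enough, the second half of the budget goes to the other alternatives along a deterministic trajectory, which we characterize. For $k\le4$, and more generally whenever $\sum_{j\ge2}(1-D_2/D_j)\le2$, the final ratios are

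$$
r_1=\frac12,\qquad r_j=\frac12\cdot\frac{1/D_j}{\sum_{l\ge2}1/D_l}\quad(j\ge2). \tag{2}
$$

Section II states the model. Section III develops estimates for the Bellman equation. Sections IV and V treat the two phases, Section VI gives examples, and Section VII concludes.

## II. Problem Formulation

Alternative $i$ returns independent $N(\mu_i,\sigma_i^2)$ replications, with $\sigma_i$ known. The means have independent normal priors with variances $(\sigma_i^{(0)})^2$. The reward $V(\mu;i)$ for selecting $i$ is $\mathbf 1\{\mu_i=\max_l\mu_l\}$ for PCS and $\mu_i-\max_l\mu_l$ for EOC.

Let $N_i(t)$ count the replications of $i$ among the first $t$, and put $n_i=N_i(t)+\sigma_i^2/(\sigma_i^{(0)})^2$. The posterior of $\mu_i$ is $N(m_i,\sigma_i^2/n_i)$. The state is $s=(m,n,R)$, where $R=T-t$. Under the predictive law, denoted by $P$ and $\mathbb E$, another $x$ replications change $m_i$ by a centered normal variable of variance

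$$
w_i(x)=\sigma_i^2\Big(\frac1{n_i}-\frac1{n_i+x}\Big).
$$

Let $P_i$ be the transition operator of one replication of $i$. The expectation of $V(\mu;1)$ does not depend on the policy, so we may use the value function

$$
U(s)=\sup\mathbb E\big[V(\mu;\widehat S)-V(\mu;1)\mid s\big]\ge0,
$$

where the supremum is over allocation policies and final selections $\widehat S$. The Bellman equation is $U=\max_iP_iU$ for $R\ge1$. Put $B_i=U-P_iU\ge0$. Sampling $i$ is *optimal* if $B_i(s)=0$, and ties may be broken in any way.

We run the policy on data with fixed means $\mu^*$ and write $P^*$ for the resulting law. Our assumptions are:

- **(A1)** $k\ge3$ and the true means are distinct. We label them $\mu_1^*>\dots>\mu_k^*$ and put $D_j=\mu_1^*-\mu_j^*$. The policy does not know this order.
- **(A2)** Each alternative first receives $n_0$ replications, where $n_0/\log T\to\infty$ and $n_0\le T^{3/4}$. Every later decision is optimal.

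Alternatives $j\ge2$ are called *challengers*. Sums and extrema over $j$ or $l$ range over challengers from now on.

For a suitable $C_0$, a union bound shows that, with $P^*$-probability at least $1-T^{-2}$,

$$
|m_i-\mu_i^*|\le C_0\sqrt{\log T/n_i}\quad\text{for all } i \text{ and at all times.} \tag{3}
$$

All our failure probabilities are summable in $T$. The almost sure statements therefore hold however the experiments for different $T$ are coupled.

Fix $\varepsilon>0$ and let $\delta=\min_i(\mu_i^*-\mu_{i+1}^*)$. A state is *regular* if

$$
|m_i-\mu_i^*|\le\delta/4,\qquad n_0\le n_i\le2T,\qquad \varepsilon T\le R\le T .
$$

Unless stated otherwise, positive constants $c,C$ depend on $\varepsilon$ and the problem data, and may change from line to line. We write $\asymp$ for equality up to such constants. Estimates hold for large $T$, uniformly over regular states. They remain valid if $\varepsilon$ is halved or $\delta/4$ is slightly enlarged, which covers the nearby states used below. Finally, $\nu=\min_in_i$, $\underline n=\min_{j\ge2}n_j$, and $Z$ is standard normal.

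## III. Analysis of the Bellman Equation

Section III-A solves the contest between alternative 1 and a single challenger. Section III-B reduces $U$ to a sum of such contests. Section III-C derives two tests showing that an action is not optimal.

### A. Pairwise Values

Put $\Delta_j=m_1-m_j$ and $S_j=\sigma_1^2/n_1+\sigma_j^2/n_j$, and define

$$
v_j=\max_{x\in\{0,\dots,R\}}\{w_1(x)+w_j(R-x)\},\qquad I_j=\frac{\Delta_j^2}{2v_j},\qquad I=\min_jI_j. \tag{4}
$$

In regular states, $I_j\asymp1/v_j\asymp\min(n_1,n_j)$. Hence $I\asymp\nu\gg\log T$.

The *pair reward* of $j$ is $\mu_j-\mu_1$ for EOC and the sign of this difference for PCS. When $\mu_j-\mu_1\sim N(x,S)$, its expectation $\psi(x,S)$ is $x$ or $2\Phi(x/\sqrt S)-1$, respectively. Define

$$
\mathcal G(\Delta,S,v)=\mathbb E\big[\psi(\sqrt vZ-\Delta,\,S-v)^+\big],\qquad G_j(s)=\mathcal G(\Delta_j,S_j,v_j).
$$

**Lemma 1.**

(i) Suppose a deterministic plan leads from $s$ to $s'$ and gives $\Delta_j$ an increment of variance $w$. Then $w+v_j(s')\le v_j(s)$ and $\mathbb EG_j(s')=\mathcal G(\Delta_j,S_j,w+v_j(s'))$. Moreover, $G_j$ is a supermartingale under every policy, and a martingale under a plan attaining the maximum in (4).

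(ii) For $\Delta\ge0$,

$$
\mathcal G(\Delta,S,v)=\int_0^v\kappa(u)\,u^{-1/2}e^{-\Delta^2/(2u)}\,du, \tag{5}
$$

where $\kappa(u)=(8\pi)^{-1/2}$ for EOC and $\kappa(u)=(2\pi)^{-1}(S-u)^{-1/2}$ for PCS. In particular, $\mathcal G/\sqrt v$ is nondecreasing in $v$.

(iii) For all real $\Delta$ and all $\theta\ge1$, $\ \mathcal G(\Delta,S,v)\le e^{-\theta\Delta+\theta^2v/2}$.

(iv) In regular states, $T^{-2}e^{-I_j}\le G_j\le e^{-I_j}$.

*Proof.* For a Brownian motion $\xi$, the process $\psi(\xi_u-\Delta,S-u)$ is a martingale. So $\mathcal G$ is nondecreasing in $v$, and Tanaka's formula gives (5). The substitution $u=vt$ gives the last claim in (ii).

Part (i) follows because variances of independent increments add, and no plan produces more variance than (4). Part (iii) follows from $\psi(x,S)^+\le e^{\theta x}$.

For the upper bound in (iv), take $\theta=\Delta_j/v_j$. For the lower bound, integrate (5) over $[v_j-v_j^2,v_j]$ and use $v_j\ge c/T$. ∎

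Thus $G_j$ is the optimal value of the problem in which one finally chooses between zero and the pair reward of $j$.

### B. Reduction to a Sum of Pairs

Let $W(s)$ be the optimal value of the control problem with terminal reward $\bar G=\sum_jG_j$. It satisfies the same Bellman recursion as $U$, and Lemma 1(i) gives

$$
\max_jG_j\le W\le\bar G. \tag{6}
$$

Write $s^-$ for $s$ with $R$ replaced by $R-1$.

**Lemma 2.** In a regular state $s$,

$$
|U-W|+\max_i|P_iU-P_iW|\le e^{-I-c\nu}, \tag{7}
$$

$$
W(s)\ge(1+T^{-3})W(s^-)-e^{-I-c\nu}. \tag{8}
$$

*Proof.* Take constants $0<\eta<\zeta\le\delta/4$. Under an arbitrary policy, let $\tau\ge1$ be the first time that some $\Delta_j\le\eta$ or the budget is exhausted. There are four cases.

*(a) No gap has reached $\eta$.* Then $s_\tau$ is terminal and selecting 1 is optimal. So $U(s_\tau)=W(s_\tau)=0$.

*(b) Some replication has moved a posterior mean by more than $\eta$.* This has probability at most $2Te^{-c\eta^2\nu^2}$. Both $U(s_\tau)$ and $W(s_\tau)$ have bounded second moments, and $I\le C\nu$. By Cauchy–Schwarz, this case contributes at most $e^{-I-\nu}$ to either expectation.

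In the remaining cases all gaps at $\tau$ are nonnegative, so $U(s_\tau)$ and $W(s_\tau)$ are bounded. We bound probabilities by a union over the at most $(T+1)^k$ vectors of additional sample counts. For fixed counts, the increments of the $m_i$ are independent normal variables of variance at most $C/\nu$, and the increment of $\Delta_j$ has variance at most $v_j$.

*(c) Two gaps at $\tau$ are at most $\zeta$.* These two challengers started at least $\delta/2$ apart. So one has moved by at least $\delta/8$, while the other has come within $\zeta$ of $m_1$. By independence, the probability is at most $T^Ce^{-I+C\zeta\nu-c\nu}$, with $c,C$ independent of $\zeta$. Fix $\zeta$ so small that this is at most $e^{-I-c\nu/2}$.

*(d) One gap $\Delta_j$ lies in $[0,\eta]$ and the others exceed $\zeta$.* This has probability at most $T^Ce^{-I+C\eta\nu}$. At $s_\tau$, for $l\ne j$, both $P(\mu_l>\mu_1)$ and $\mathbb E(\mu_l-\mu_1)^+$ are at most $Ce^{-c\zeta^2\nu}$. When no such $\mu_l$ exceeds $\mu_1$, the excess reward of $j$ over 1 equals its pair reward, and no other selection has positive excess reward. Therefore

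$$
|U-G_j|+|W-G_j|\le Ce^{-c\zeta^2\nu}\quad\text{at }s_\tau. \tag{9}
$$

Fix $\eta$ small relative to $\zeta^2$. The four cases give $\mathbb E|U-W|(s_\tau)\le e^{-I-c\nu}$ for every policy. The dynamic programming principle then gives (7).

For (8), run a $W$-optimal policy from $s^-$ until $\tau$, and then restore the extra replication. In case (d) this increases $v_j\le1$ by at least $cT^{-2}$. By Lemma 1(ii), it multiplies $G_j$ by at least $1+T^{-3}$. Apply (6) and (9). The other cases contribute at most $e^{-I-c\nu}$ to $W(s^-)$. ∎

### C. Two Tests for Suboptimality

**Lemma 3.** If $s$ is regular and $I_j\ge I+7\log T$, then $B_j(s)\ge T^{-6}e^{-I}$.

*Proof.* At a terminal state, $\sum_{l\ne j}G_l$ does not involve the observations of $j$. Those observations are independent of all the others, so for this part of the reward they act only as a randomization. Hence $P_jW(s)\le W(s^-)+G_j(s)$. By (6)–(8) and Lemma 1(iv),

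$$
B_j\ge\tfrac12T^{-3}W-G_j-Ce^{-I-c\nu}\ge\big(\tfrac12T^{-5}-T^{-7}-Ce^{-c\nu}\big)e^{-I}.\qquad∎
$$

The second test shows that a challenger should wait if replications of alternative 1 could, with enough probability, make it irrelevant. Let

$$
J=\min_l\frac{\Delta_l^2}{2w_l(R)}
$$

be the analogue of $I$ when alternative 1 is not sampled.

**Lemma 4.** Let $s$ be regular and satisfy (3). Let $T^{-1}\le\eta\le\delta/8$, $|y|\le\eta/2$ and $1\le L\le R/2$. Obtain $s'$ from $s$ by replacing $(m_1,n_1,R)$ with $(m_1+y,n_1+L,R-L)$. There is a constant $C$ such that $B_j(s)>0$ whenever $I_j(s')\ge I(s')+8\log T$ and

$$
I(s')+\frac{y^2}{2w_1(L)}+C\log T\le(1-C\eta-C\nu^{-1/2})\,J(s). \tag{10}
$$

*Proof.* Let $\tau$ be the number of replications of alternative 1 needed for its posterior mean to fall below $m_1-\eta$, capped at $L$.

Let $\pi$ sample $j$ and then act optimally. Let $\pi'$ sample $j$, take $\tau$ replications of 1, and then imitate $\pi$, handing it the stored replications as it requests them. If $\pi$ uses at least $\tau$ replications of 1, the imitation fits within the budget and $\pi'$ makes the same selection. Otherwise $\pi'$ selects 1.

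The resulting loss $e$ is the expected terminal value of $U$ under $\pi$ on the latter event. On that event, the final posterior mean of alternative 1 is at least $m_1-\eta$. A terminal value is positive only if some challenger's posterior mean is at least that of alternative 1 minus $C\nu^{-1/2}$. For PCS this holds because the selected alternative is best with posterior probability at least $1/k$. A union bound over the challenger and its sample count gives

$$
e\le T^C\exp\{-(1-C\eta-C\nu^{-1/2})J\}.
$$

Let $s_\tau$ be the state reached from $s$ by the $\tau$ replications alone. They commute with the replication of $j$, so

$$
P_jU(s)-e\le\mathbb EP_jU(s_\tau)=\mathbb EU(s_\tau)-\mathbb EB_j(s_\tau)\le U(s)-\mathbb EB_j(s_\tau).
$$

Thus $B_j(s)\ge\mathbb EB_j(s_\tau)-e$.

Embed the posterior means of alternative 1 in a Brownian motion. By the reflection principle, with probability at least $T^{-C}e^{-y^2/(2w_1(L))}$ we have $\tau=L$ and a final displacement in $[y,y+T^{-3}]$. On this event Lemma 3 gives $B_j(s_\tau)\ge cT^{-6}e^{-I(s')}$. Condition (10) now yields $\mathbb EB_j(s_\tau)>e$. ∎

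## IV. The First Phase

The next theorem shows that the optimal policy postpones almost all sampling of the challengers. Put

$$
\beta=\frac{\sigma_1}{\sigma_1+\max_{j\ge2}\sigma_j}.
$$

**Theorem 1.** Assume (A1)–(A2), with either reward. For each $\varepsilon\in(0,\beta)$ there is a constant $C$ such that, almost surely for all large $T$,

$$
\sum_{j\ge2}N_j\big(\lfloor(\beta-\varepsilon)T\rfloor\big)\le CT^{3/4}.
$$

In particular, with a common variance, $\liminf_{T}N_1(T)/T\ge1/2>r_1^*$ almost surely.

*Proof.* We prove a deterministic statement on the event (3).

**Claim.** Let $T^{3/4}\le\bar n=o(T)$. Suppose that at some time all $n_i\ge n_0$, all challengers have $n_j\le2\bar n$, and every later decision is optimal. Then $n_j\le C\bar n$ for all challengers up to time $(\beta-\varepsilon)T$.

The theorem is the case $\bar n=T^{3/4}$.

Up to time $(\beta-\varepsilon)T$ we have $n_1/\sigma_1\le R/\sigma_j-cT$ for every challenger. Hence $w_1'(x)\ge(1+c)w_j'(R-x)$ for $0\le x\le cT$. The objective in (4) is concave, so its maximizer is at least $cT$. Consequently,

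$$
v_j\ge w_j(R)+c/n_1, \tag{11}
$$

and any $L\le cT$ replications of alternative 1 lower every $v_j$ by exactly $w_1(L)$.

*Step 1: The challengers' sample sizes stay comparable.* We show that there is a constant $K\ge1$ such that, while $\underline n=O(\bar n)$, no challenger with $n_j\ge K\underline n$ is sampled.

Since $I\le C\underline n$ and $I_j\ge c\min(n_1,n_j)$, we can fix $K$ so that $\min(n_1,n_j)\ge K\underline n$ implies $I_j\ge I+\underline n$. If $n_1\ge K\underline n$, Lemma 3 applies.

Otherwise use Lemma 4 with $y=0$ and $L=\lceil K\underline n-n_1\rceil$. Its first condition holds by the choice of $K$. Applying (11) at $s'$ gives

$$
v_l(s')\ge w_l(R-L)+c/\underline n\ge(1+c')w_l(R),
$$

because $w_l(R)\le C/\underline n$ and $w_l(R)-w_l(R-L)=O(L/T^2)$. So $I(s')\le J/(1+c')$. Since $J\asymp\underline n\gg\log T$, condition (10) holds for a small constant $\eta$.

*Step 2: A sampled challenger leads the others by a margin.* Suppose all challengers have $n_l\asymp\bar n$, and $n_1\ge c\bar n$. Put $h=\bar n^2/n_1$. Then $h\ge c\bar n^{2/3}\gg\sqrt{\bar n\log T}$. We show that, for a small constant $\alpha$,

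$$
j\text{ is sampled}\ \Longrightarrow\ I_j<I_l-\alpha^2h\quad\text{for all challengers }l\ne j. \tag{12}
$$

Suppose instead that $I_l\le I_j+\alpha^2h$. In Lemma 4 take

$$
|y|=\alpha\bar n/n_1,\qquad\eta=2|y|,\qquad L=\lceil\alpha^{3/2}n_1\rceil,
$$

and give $y$ the sign of $\Delta_l-\Delta_j$. With constants independent of $\alpha$, we have $w_1(L)\asymp\alpha^{3/2}/n_1$ and, for each challenger $i$,

$$
I_i(s')=I_i\,(1+y/\Delta_i)^2\big(1+O(\alpha^{3/2}\bar n/n_1)\big).
$$

Since $|\Delta_l-\Delta_j|\ge\delta/2$, it follows that $I_j(s')\ge I_l(s')+c\alpha h$ for small $\alpha$.

The left side of (10) is at most $I+C\sqrt\alpha\,h$. By (11), $J\ge I+ch$, so the right side is at least $I+ch-C\alpha h-C\sqrt{\bar n}$. For small $\alpha$, Lemma 4 gives $B_j>0$. This proves (12).

*Step 3: The challengers cannot take turns.* Suppose $\underline n$ reaches $(3K)^2\bar n$ by time $(\beta-\varepsilon)T$. For $i=0,1,2$, let $t_i$ be the first time from the start of the Claim at which $\underline n\ge(3K)^i\bar n$.

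By Step 1, every challenger has $n_j<(3K)^{i+1}\bar n$ at time $t_i$. So every challenger is sampled between $t_0$ and $t_1$, and again between $t_1$ and $t_2$. In particular, alternative 3 is sampled and alternative 2 is sampled later, while all $n_j\asymp\bar n$.

When alternative 3 is sampled, we must have $n_1\ge c\bar n$. Indeed, $v_j=(\sigma_1^2/n_1)(1+O(n_1/\bar n))$, so a small ratio $n_1/\bar n$ would give $I_3\ge(1+c)I_2$, contrary to Lemma 3. Hence (12) applies from then until $t_2$.

Let $\bar I_j=D_j^2/(2v_j)$. By (3), $\bar I_j-I_j=o(h)$. One replication changes $\bar I_j$ by $O(1)$. So (12) shows that, immediately after any challenger $l\ge3$ is sampled,

$$
\bar I_l\le\bar I_2,\quad\text{that is,}\quad v_l/D_l^2\ge v_2/D_2^2 .
$$

Replications of alternative 1 preserve this inequality, because they lower $v_l$ and $v_2$ equally and $D_l>D_2$. While it holds, (12) forbids sampling alternative 2. So alternative 2 is not sampled again before $t_2$, a contradiction.

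Thus $\underline n<(3K)^2\bar n$, and Step 1 gives the Claim. Finally, (1) gives $r_1^*<\sum_jr_j^*$ for $k\ge3$, so $r_1^*<1/2$. ∎

**Remark.** Whichever challenger turns out to matter, alternative 1 will need about $\beta T$ replications or more. Taking them early costs almost nothing and helps to identify that challenger. The benefit is exponentially small, but it decides the optimal action.

Part of the conclusion needs no initial stage.

**Corollary.** Assume (A1), and let all $T$ decisions be optimal. There is no vector $r$ with positive entries such that $N_i(\lfloor uT\rfloor)/T\to ur_i$ in probability for all $i$ and all $u\in(0,1)$.

*Proof.* Otherwise, a diagonal argument gives $u_T\to0$ with $u_T\ge T^{-1/4}$ and $N_i(\lfloor u_TT\rfloor)/(u_TT)\to r_i$ in probability. Apply the Claim at time $\lfloor u_TT\rfloor$, with $\bar n=u_TT$ and $n_0=\log^2T$. It gives $N_2(\lfloor\beta T/2\rfloor)/T\to0$ in probability, a contradiction. ∎

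## V. The Second Phase

From now on the variances are equal, and we rescale so that $\sigma_i=1$. We must show that alternative 1 is dropped once it has half of the budget. Exponents no longer decide this, because a replication of alternative 1 informs all $k-1$ contests at once. We compare it instead with a randomly chosen replication of a challenger, in the spirit of Blackwell [1953].

### A. A Comparison Inequality

Let $q_0,q_2,\dots,q_k$ be positive, with $Q=\sum_jq_j$ and $q_0+Q\le1$. Given positive $\Delta_j$, put

$$
\rho_j=q_0+q_j,\qquad a_j=\frac{\Delta_j\rho_j}{q_0},\qquad b_j=q_ja_j,\qquad d_j=\frac{b_j^2}{2\rho_j^2},
$$

and let $a=\max_ja_j$ and $d=\max_jd_j$. Define random vectors indexed by the challengers:

$$
Y^{(1)}_j=e^{b_jZ-d_j},\qquad 
Y^{(l)}_j=\begin{cases}e^{a_jZ-a_j^2/2},&j=l,\\ e^{-d_j},&j\ne l,\end{cases}\qquad(l\ge2).
$$

In Lemma 6, $Y^{(i)}_j$ will be the factor by which one replication of $i$ multiplies $G_j$. Note that $\mathbb EY_j^{(1)}=e^{-(1-\rho_j^2)d_j}$.

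**Lemma 5.** Suppose all ratios $q_j/q_l$ and $\Delta_j/\Delta_l$ are at most $\Lambda$. There are $\Delta_*,c>0$, depending only on $k$ and $\Lambda$, such that the following holds when $\max_j\Delta_j\le\Delta_*$.

Let $f$ be nondecreasing, convex and positively homogeneous on $\mathbb R_+^{k-1}$, with $f(\mathbf 1)=1$ and $\mathbb Ef(Y^{(l)})\le1$ for every $l\ge2$. Then

$$
\mathbb Ef(Y^{(1)})\le1-c\min(1,dQ).
$$

*Proof.* Constants in this proof depend only on $k$ and $\Lambda$.

Multiplying all the $q$'s by $t$ multiplies $b_j$ by $t$ and leaves $a_j,d_j$ unchanged. The resulting $\mathbb Ef(Y^{(1)})$ is convex and even in $t$, hence nondecreasing for $t\ge0$. So we may assume $q_0+Q=1$. As $k\ge3$,

$$
q_j\asymp1-\rho_j\asymp Q,\qquad\rho_j\asymp1,\qquad a_j\asymp a,\qquad b_j\asymp aQ,\qquad d_j\asymp a^2Q^2 .
$$

Also $d_j\le a_j^2/2$. The function $f$ is monotone, subadditive and at most 1 at the coordinate vectors $e_j$, so it is 1-Lipschitz in the $\ell^1$ norm.

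We choose a large $a_*$, then a small $q_*\le1/2$, and then $\Delta_*$.

*Case 1: $q_0\le1/2$ and $a\ge a_*$.* Here $\mathbb Ef(Y^{(1)})\le\sum_j\mathbb EY_j^{(1)}\le ke^{-ca^2}\le1/2$.

*Case 2: $q_0\le q_*$ and $a<a_*$.* Let $A$ and $\Gamma$ be the coordinatewise arithmetic and geometric means of $\mathbf 1,Y^{(2)},\dots,Y^{(k)}$, with weights $q_0,q_2,\dots,q_k$ and a common $Z$. Then $\mathbb Ef(A)\le1$ and $\Gamma\le A$. Direct calculation gives

$$
Y_j^{(1)}=\Gamma_j\exp\Big(\frac{q_0q_ja_j^2}{2\rho_j}\Big)\le\Gamma_je^{q_*a^2/2}.
$$

For $Z\in[-2,-1]$, the logarithms being averaged in coordinate $j$ are bounded. Two of their values, with weights $q_j\ge c$ and $1-\rho_j\ge c$, differ by at least $a_j$. On this event, therefore, $A\ge(1+ca^2)\Gamma$ and $f(\Gamma)\ge c$. So $\mathbb Ef(\Gamma)\le1-c'a^2$, and it suffices to take $q_*\le c'$.

*Case 3: $q_0>q_*$.* Now $a\le\Delta_*/q_*$ is as small as we wish. Put $z_0=a^{-1/2}$ and

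$$
\widetilde Y_j=\exp\{b_j\max(Z,-z_0)-d_j\}-\epsilon_j,
$$

where $\epsilon_j\in[0,b_je^{-z_0^2/2}]$ is chosen so that $\mathbb E\widetilde Y_j=\mathbb EY_j^{(1)}$.

Let $\lambda=1+q_0/2$, $p_j=\lambda q_j$ and $p=\lambda Q\le1$. Let $\gamma=c\,dQ$ with $c$ small, and define $X_j$ by

$$
(1+\gamma)\widetilde Y_j=(1-p)+(p-p_j)e^{-d_j}+p_jX_j. \tag{13}
$$

Then $X_j\ge1-C\sqrt a>0$. We also have $\mathbb EX_j\le1$. This follows from $1-(p-p_j)(1-e^{-d_j})\ge e^{-(p-p_j)d_j}$ and

$$
(1-\rho_j^2)-(p-p_j)=(1-\rho_j)(1+\rho_j-\lambda)\ge cQ .
$$

Next, $Y_j^{(j)}-X_j$ is a nondecreasing function of $Z$. For $Z<-z_0$ this holds because $X_j$ is constant. For $Z>-z_0$ the derivative is

$$
a_j\Big(e^{a_jZ-a_j^2/2}-\frac{1+\gamma}{\lambda}e^{b_jZ-d_j}\Big),
$$

which is positive for small $a$, since $(a_j-b_j)Z\ge-\sqrt a$ and $\lambda\ge1+q_*/2$.

For any smooth nondecreasing convex Lipschitz function $\chi$, Chebyshev's association inequality now gives

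$$
\mathbb E\chi(Y_j^{(j)})-\mathbb E\chi(X_j)\ge\mathbb E\big[\chi'(X_j)(Y_j^{(j)}-X_j)\big]\ge0 .
$$

Smoothness is removed by approximation. Let $X^{(l)}$ be $Y^{(l)}$ with its $l$th entry replaced by $X_l$. Then $\mathbb Ef(X^{(l)})\le1$. Equation (13) says that $(1+\gamma)\widetilde Y=(1-p)\mathbf 1+\sum_lp_lX^{(l)}$. Hence

$$
\mathbb Ef(\widetilde Y)\le1/(1+\gamma).
$$

It remains to show that $\mathbb Ef(Y^{(1)})-\mathbb Ef(\widetilde Y)=o(dQ)$ as $a\to0$. We use

$$
|Y_j^{(1)}-\widetilde Y_j|\le b_j(-z_0-Z)^++\epsilon_j .
$$

If $Q\ge a$, the difference is $O(e^{-1/(2a)})$, while $dQ\ge ca^5$.

If $Q<a$, let $g$ be a subgradient of $f$ at $\mathbf 1$, and put $\varphi(y)=f(y)-g\cdot y$. Then $g\ge0$, $g\cdot\mathbf 1=1$, $\varphi\ge0$ and $\mathbb E\varphi(Y^{(l)})\le d$. By Jensen's inequality, $\varphi\le2d$ at the points

$$
\mathbb E[Y^{(l)}\mid\pm Z>0]=\mathbf 1\pm\sqrt{2/\pi}\,a_le_l+O(a^2).
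$$

Their convex hull contains a ball of radius $ca$ about $\mathbf 1$. So $\varphi$ is $(Cd/a)$-Lipschitz on the ball of half that radius, which contains $Y^{(1)}$ and $\widetilde Y$ when $|Z|\le c'/Q$. Globally, $\varphi$ is $C$-Lipschitz.

The two vectors have equal means, so we may replace $f$ by $\varphi$ in the difference. It is therefore at most

$$
C(d/a)\,aQ\,e^{-1/(2a)}+Ce^{-c/Q^2}.
$$

This is $o(dQ)$, because $dQ\ge cQ^5$ and $Q<a$. ∎

### B. Dropping the Best Alternative

**Lemma 6.** Let $s$ be regular, with $n_1\ge R+\sum_jn_j$ and $\underline n\ge T/\log^4T$. Suppose all ratios $n_j/n_l$ and $\Delta_j/\Delta_l$ are at most $\Lambda$, and $\max_j\Delta_j\le\Delta_*$. Then $B_1(s)>0$.

*Proof.* Set $q_0=R/n_1$ and $q_j=n_j/n_1$. Then

$$
a_j=\frac{\Delta_j(n_j+R)}R=O(1),\qquad d_j=\frac{\Delta_j^2n_j^2}{2R^2},
$$

and $d_j$, $Q$ and $1-\rho_j$ are all at least $T^{-o(1)}$.

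Consider the auxiliary control problem in which action $i$ multiplies a vector $g\in\mathbb R_+^{k-1}$ coordinatewise by a fresh copy of $Y^{(i)}$. Write $|g|=\sum_jg_j$. Value iteration from $|g|$ is decreasing, since $\mathbb EY^{(i)}\le\mathbf 1$. Its limit $F$ is nondecreasing, convex and positively homogeneous, and

$$
F(g)=\max_i\mathbb EF(gY^{(i)}),\qquad\max_jg_j\le F(g)\le|g|. \tag{14}
$$

Start it from $g_0=(G_j(s))_j$. Run it alongside the true problem for $\ell=\lceil T^{1/10}\rceil$ steps, with the same actions and the same standardized innovations $Z_1,\dots,Z_\ell$.

Throughout these steps $n_1\ge n_j+R$. So $v_j=w_j(R)$ and

$$
I_j=\frac{\Delta_j^2n_j(n_j+R)}{2R}. \tag{15}
$$

To first order, and with the appropriate sign convention for $Z$, the increment of $-I_j$ is:

- $a_jZ-a_j^2/2$ when $j$ is sampled;
- $b_jZ-d_j$ when alternative 1 is sampled;
- $-d_j$ otherwise.

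On the event $E=\{\max_t|Z_t|\le\log T\}$, the accumulated Taylor remainder is at most $\ell^2T^{-1+o(1)}$. Laplace's method in (5) gives

$$
G_j=2\kappa(v_j)v_j^{3/2}\Delta_j^{-2}e^{-I_j}\big(1+O(T^{-1+o(1)})\big),
$$

and on $E$ the prefactor has relative variation at most $\ell T^{-1+o(1)}$. Hence

$$
G_j(s_\ell)=g_{\ell,j}\big(1+O(T^{-1/2})\big)\quad\text{on }E. \tag{16}
$$

The complement of $E$ contributes $O(T^{-1})|g_0|$ to the expectations of $G_j(s_\ell)$ and $g_{\ell,j}$. To see this, stop at the first $t$ with $|Z_t|>\log T$ and use the supermartingale property afterwards. At that step, Lemma 1(iii)–(iv), with $\theta=\Delta_j/v_j$ evaluated at $s_{t-1}$, gives

$$
\mathbb E\big[G_j(s_t);|Z_t|>\log T\mid s_{t-1}\big]\le T^2G_j(s_{t-1})\,P(|Z|>\log T-C).
$$

The same bound is immediate for $g_t$.

For $j\ne l$ and every action $i$, Cauchy–Schwarz gives $\mathbb E(Y_j^{(i)}Y_l^{(i)})^{1/2}\le\exp(-T^{-o(1)})$. Therefore

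$$
\mathbb E\big[|g_\ell|-\max_jg_{\ell,j}\big]\le\sum_{j<l}\mathbb E\sqrt{g_{\ell,j}g_{\ell,l}}=O(T^{-1})|g_0| .
$$

Together with (6), (14) and (16), this gives $\mathbb EW(s_\ell)-\mathbb EF(g_\ell)=O(T^{-1/2})|g_0|$, uniformly over policies.

Optimize over all policies, and then over those that begin with action 1. By (7),

$$
B_1(s)=F(g_0)-\mathbb EF(g_0Y^{(1)})+O(T^{-1/2})|g_0| .
$$

Apply Lemma 5 to $f(y)=F(g_0y)/F(g_0)$. The main term is at least $T^{-o(1)}|g_0|$, so $B_1(s)>0$. ∎

The following lemma ensures that the challengers reach the sample sizes required in Lemma 6.

**Lemma 7.** Let $s$ be regular and satisfy (3), with $n_1\ge R+\varepsilon T$ and $\max_jn_j\le CT/\log^4T$. Put $\ell=\lceil\log^2T\rceil$. The conditional $P^*$-probability that the next $\ell$ optimal decisions all sample alternative 1 is at most $1/2$.

*Proof.* Here $v_j=w_j(R)$. Let

$$
\Omega=T^{-2}\sum_j\partial_v\mathcal G(\Delta_j,S_j,v_j)\ge cT^{-2}e^{-I}.
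$$

By (5), each derivative changes by a factor $1+o(1)$ when $\Delta_j$ changes by $O(\ell/T)$ and $S_j,v_j$ change by $O(\ell/T^2)$.

First sample every challenger $\ell'=\lceil C_1\log T\rceil$ times, reaching $s'$. Each pair loses $O(\ell'/T^2)$ of its attainable variance. So Lemma 1(i) gives $\mathbb E\bar G(s')\ge\bar G(s)-C\ell'\Omega$.

The variables $G_j(s')$ are independent. Lemma 1(iii), with $\theta=\Delta_j/v_j$, gives

$$
\mathbb E\sqrt{G_j(s')}\le e^{-I_j/2-\theta^2w_j(\ell')/8}\le e^{-I/2-c\ell'}.
$$

Now $\max_jG_j\ge\bar G-\sum_{j<l}\sqrt{G_jG_l}$. For large $C_1$, (6) and (7) therefore yield

$$
U(s)\ge\bar G(s)-C\Omega\log T. \tag{17}
$$

Next let $\tau$ be the length of the optimal policy's initial run on alternative 1, capped at $\ell$. The state $s_\tau$ is regular except with probability $e^{-cT^2/\ell}$. By Cauchy–Schwarz, (6) and (7),

$$
U(s)=\mathbb EU(s_\tau)\le\mathbb E\bar G(s_\tau)+o(\Omega).
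$$

Since $n_1\ge R+\varepsilon T$, each step of the run lowers every pair's attainable variance by at least $c/T^2$. So the supermartingale $\bar G$ has conditional expected decrease at least $c\Omega$ per step, as long as $m_1$ has moved by at most $\ell/T$. By Kolmogorov's inequality, this restriction fails with probability $O(1/\ell)$. Comparing with (17),

$$
c\ell\,\big(P(\tau=\ell)-O(1/\ell)\big)\le C\log T .
$$

Hence $P(\tau=\ell)\to0$. By (3), the predictive and true laws of the next $\ell$ replications of alternative 1 differ by $O(\sqrt{\ell\log T/T})$ in total variation. ∎

### C. The Limiting Trajectory

Define $H_j(z,u)=D_j^2\,z\,(z+1-u)$.

**Theorem 2.** Assume (A1)–(A2), with either reward and a common variance $\sigma^2$. There is $\Delta_0>0$, depending only on $k$ and $D_k/D_2$, such that the following holds if $D_k/\sigma\le\Delta_0$. Almost surely,

$$
N_i(\lfloor uT\rfloor)/T\to x_i(u)\quad\text{uniformly in }u\in[0,1].
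$$

Here $x_1(u)=\min(u,1/2)$, and $(x_j)_{j\ge2}$ is the unique family of nonnegative nondecreasing functions satisfying

$$
\sum_jx_j(u)=\big(u-\tfrac12\big)^+,\qquad 
x_j'(u)=0\ \text{ a.e. on }\Big\{H_j(x_j(u),u)>\min_lH_l(x_l(u),u)\Big\}. \tag{18}
$$

All the final ratios $x_i(1)$ are positive. If $\sum_j(1-D_2/D_j)\le2$, which always holds for $k\le4$, they are given by (2).

*Proof.* Put $\Lambda=36(D_k/D_2)^2$ and $\Delta_0=\Delta_*(k,\Lambda)/2$. Work on the event (3).

*Step 1: Comparability.* Between times $T/3$ and $(1-\varepsilon)T$, Theorem 1 gives $n_1\ge T/4\ge n_j/4$. Hence $w_j(R)\le v_j\le17w_j(R)$.

If $j$ is sampled, Lemma 3 gives $I_j\le2I_l$ for all $l$. So $n_j(n_j+R)\le34(\Delta_l/\Delta_j)^2n_l(n_l+R)$. Throughout this period, therefore,

$$
\max_jn_j\le\max(CT^{3/4},\Lambda\underline n). \tag{19}
$$

*Step 2: The share of alternative 1.* Suppose $N_1$ reaches $(1/2+\varepsilon)T$. From then on, $n_1\ge R+\sum_jn_j+\varepsilon T$.

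Consider the next $M=\lfloor T/\log^3T\rfloor$ blocks of $\lceil\log^2T\rceil$ decisions. Call a block successful if it samples a challenger, or if it starts at a state violating the hypotheses of Lemma 7. Each block is successful with conditional probability at least $1/2$. By Azuma's inequality, at least $M/4$ are successful, except with probability $e^{-cM}$.

Suppose that $R\ge\varepsilon T$ and $\underline n<T/\log^4T$ after these blocks. By (19), the hypotheses of Lemma 7 then held throughout, so the challengers received at least $M/4$ replications. This contradicts (19).

Thus, after $o(T)$ decisions, Lemma 6 excludes alternative 1 until $R<\varepsilon T$. Hence $N_1(T)\le(1/2+2\varepsilon+o(1))T$. Letting $\varepsilon\downarrow0$ along a sequence and using Theorem 1 identifies $x_1$.

*Step 3: Limit points satisfy (18).* The linearly interpolated paths are 1-Lipschitz, so they have uniformly convergent subsequences.

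Along such a subsequence, $n_1\ge n_j+R-o(T)$ for $u\in(1/2,1)$. Hence $v_j=w_j(R)+o(1/T)$, and $I_j/T\to H_j(x_j(u),u)/(2(1-u))$ locally uniformly. Where $H_j$ is not minimal, Lemma 3 makes $x_j$ locally constant. Positivity of $x_j(1)$ follows from (19).

*Step 4: Uniqueness.* Let $x$ and $y$ solve (18). Both are Lipschitz, and

$$
\mathcal E=\sum_j(x_j-y_j)^+=\sum_j(y_j-x_j)^+ .
$$

At almost every $u$ with $\mathcal E'(u)>0$, some $j$ has $x_j>y_j$ and $x_j'>0$, and some $l$ has $y_l>x_l$ and $y_l'>0$. Suppressing $u$,

$$
H_j(x_j)\le H_l(x_l)<H_l(y_l)\le H_j(y_j)<H_j(x_j),
$$

which is impossible. So $\mathcal E\equiv0$.

*Step 5: The explicit solution.* For $u\in(1/2,1]$ put $r=1-u$. Define $x_j(u)$ and $H(u)$ by

$$
D_j^2x_j(x_j+r)=H\ \text{ for all }j,\qquad\sum_jx_j=u-\tfrac12 .
$$

These functions solve (18) provided they are nondecreasing. We have $x_2\ge x_j$, and differentiation gives

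$$
x_j'=\frac{x_j\,[1+(x_j+r)H'/H]}{2x_j+r}.
$$

Also,

$$
\frac{D_2}{D_j}=\sqrt{\frac{x_j(x_j+r)}{x_2(x_2+r)}}\le\frac{x_j+r}{x_2+r}.
$$

If some $x_j'$ were negative, then $H'/H<-1/(x_2+r)$. This would give

$$
1=\sum_jx_j'<\sum_j\frac{x_j}{2x_j+r}\cdot\frac{x_2-x_j}{x_2+r}\le\frac12\sum_j\Big(1-\frac{D_2}{D_j}\Big)\le1,
$$

a contradiction. At $u=1$ the products $D_jx_j$ are all equal, which is (2). ∎

**Remark.** The index $H_j$ connects two familiar rules. At the start of the second phase, equalizing it gives $x_j\propto1/D_j^2$, the OCBA rule among challengers. At the end it gives $x_j\propto1/D_j$, the rule found by Ryzhov [2016] for the knowledge gradient. The change comes from the remaining budget in (15), which plays no part in (1).

## VI. Examples

The entries below are computed from the limiting formulas for a common variance. The first row assumes the noise condition of Theorem 2.

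| Allocation | $k=3$, $D_3=2D_2$: $(r_1,r_2,r_3)$ | $k=10$, $D_{10}/D_2\downarrow1$: $(r_1,r_j)$ |
|---|---|---|
| Bellman-optimal policy | $(0.500,\ 0.333,\ 0.167)$ | $(1/2,\ 1/18)$ |
| Glynn–Juneja | $(0.469,\ 0.464,\ 0.067)$ | $(1/4,\ 1/12)$ |
| OCBA | $(0.452,\ 0.438,\ 0.110)$ | $(1/4,\ 1/12)$ |

In the first example, the optimal policy gives the worst alternative about 2.5 times its Glynn–Juneja share. In the second, it gives the best alternative twice its share. For nearly equal gaps and general $k$, (1) gives $r_1^*\approx1/(1+\sqrt{k-1})$, which tends to zero with $k$, whereas Theorem 1 keeps the optimal share at or above $1/2$.

## VII. Conclusion

We have shown that the dynamic and static notions of optimality in R&S disagree even in the large-budget limit. Convergence to (1) is therefore not evidence that a procedure allocates like the solution of the Bellman equation. This does not imply that such a procedure has a poor Bayes risk, since that risk is dominated by nearly tied means.

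Three questions remain open. Apart from the Corollary, our results require an initial stage longer than $\log T$. The noise condition in Theorem 2 enters only through Lemma 5, and we have not determined the exact share of the best alternative when it fails. For unequal variances, we have described only the first phase.
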